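# An $n^{1/4+\varepsilon}$-Approximation for Size-Bounded Community Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Size-bounded community search (SCS) asks for a connected subgraph that contains the query vertices, has between $\ell$ and $h$ vertices, and has the largest possible minimum degree. The existing algorithms for this NP-hard problem are exponential-time exact methods and heuristics without a quality guarantee. The approximation algorithms usually quoted for it solve a variant that has no query vertex.

We give a deterministic $n^{1/4+\varepsilon}$-approximation for SCS on $n$-vertex graphs, for up to $\log_2 n$ query vertices. It runs in $n^{O(1/\varepsilon)}$ time and meets both size bounds exactly. For $h=n^{\eta}\le\sqrt n$, the ratio improves to $n^{\eta(1-\eta)+\varepsilon}$. Assuming the Dense versus Random conjecture, the exponent $1/4$ is optimal, and so is $\eta(1-\eta)$ for every fixed $\eta\le 1/2$. We also show that one query vertex suffices to encode Label Cover. Thus SCS has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial-time algorithms.

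## 1 INTRODUCTION

Community search retrieves a cohesive part of a large graph around vertices chosen by a user [9]. When cohesiveness is measured by minimum degree, peeling finds an optimal community in linear time [16], but that community may contain most of the graph. Sozio and Gionis [16] therefore introduced an upper bound $h$ on its size. They showed that the problem then becomes NP-hard, and proposed two heuristics.

Yao and Chang [17] added a lower bound $\ell$ and called the resulting problem *size-bounded community search* (SCS). They observed that the two heuristics have no guarantee and are far from optimal in experiments. Their own algorithm SC-BRB is exact and fast on real graphs, but its worst-case running time bound is of order $n^h$. This leaves a basic question open: *how cohesive a community can be guaranteed in polynomial time?*

Yao and Chang refer to ratios of $2n^{1/4+\varepsilon}$ and $O(\sqrt{n\log n})$ given by Amini et al. [1], and note that these ignore $\ell$. They also ignore the query. The problem in [1] asks for a subgraph of large minimum degree on at most $h$ vertices *anywhere* in the graph, and the first ratio is inherited from the Densest $k$-Subgraph (D$k$S) algorithm of Bhaskara et al. [3].

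This difference matters. Take $\ell=1$, add an $h$-clique to the graph, and join one of its vertices to the query vertex $q$. The optimum of SCS changes by at most one, while the clique becomes an optimal answer to the query-free problem. To put $q$ in a community, we must choose many neighbors of $q$, then many neighbors of each of those, and so on. The best ratio we can obtain for SCS by standard arguments is $O(\sqrt{n\log n})$ (Section 3).

In this paper, we determine the approximation exponent of SCS, assuming the standard conjecture for D$k$S. Our communities are built from *hubs* and *trees*. A hub is a small dense set together with the vertices that have many neighbors in it. A shallow tree attaches the query vertex to a hub.

We show that the tree exists whenever a random walk inside an optimal community hits the hub with probability about $n^{-1/4}$. We then find such a hub without knowing the walk. Roughly speaking, when $h\le\sqrt n$, one hub already captures enough of the optimal community. When $h\ge\sqrt n$, a greedy packing of hubs splits into about $n^{1/4}$ affordable groups, and one of the groups does. The two arguments meet exactly at the exponent $1/4$.

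**Contributions.** Our main contributions are as follows.

- We give a deterministic $n^{1/4+\varepsilon}$-approximation for SCS with arbitrary $\ell$ and $h$ and at most $\log_2 n$ query vertices. The ratio is $n^{\eta(1-\eta)+\varepsilon}$ for $h=n^\eta\le\sqrt n$ (Theorem 2.1). To our knowledge, no ratio $n^{1/2-\Omega(1)}$ was known, even for one query vertex and $\ell=1$.
- We show that these exponents are optimal under the Dense versus Random conjecture (Theorem 5.1). Under that conjecture, the query, connectivity and the size lower bound together cost nothing in the exponent, compared with D$k$S.
- We reduce Label Cover to SCS with one query vertex, losing only a polynomial in the gap (Theorem 5.2). We know of no such reduction to D$k$S, which suggests that our algorithm cannot be obtained by using a D$k$S algorithm as a black box.

Our results are theoretical, and we report no experiments.

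**Related Works.** Size constraints in community search have been handled by heuristics [16] and by exponential-time search [11, 12, 17]. Minimizing the size of a subgraph with a prescribed minimum degree is a different objective, studied in [1, 11].

The closest work technically is the log-density algorithm of Bhaskara et al. [3]. The *backbone* and *hair* steps in Section 4.2 are theirs. We reanalyze these steps for unbalanced bipartite graphs and extract guarantees on where the dense subgraph lies. Chlamtáč, Dinitz and Krauthgamer [5] also needed such control, for low-degree spanners, and obtained it by faithful rounding of linear programs. We use degree bucketing as they do, but no linear program.

The log-density framework was applied to Minimum $k$-Union in [6]. Chen, Hu and Wang [4] approximate connected D$k$S within $O(n^{2/5})$, for average degree and without a query vertex. Manurangsi [13] proved almost-polynomial hardness of D$k$S under the Exponential Time Hypothesis.

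## 2 PRELIMINARIES

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices. We identify a vertex set $S$ with the subgraph it induces, and write $d_{\min}(S)$ for its minimum degree. The *$c$-core* of $G$ is the largest set of minimum degree at least $c$.

**Problem Definition** (Size-Bounded Community Search). A query consists of a nonempty set $Q\subseteq V$ and integers $1\le\ell\le h\le n$. A set $S$ is a *feasible community* if it is connected, contains $Q$, and satisfies $\ell\le|S|\le h$. The goal is to maximize $d_{\min}(S)$ over feasible communities. The maximum is denoted $\mathrm{OPT}$.

The problem of [17] is the case $|Q|=1$. For $0\le\eta\le1$, define the nondecreasing function
$$\rho(\eta)=\max_{0\le t\le\eta}t(1-t)=\begin{cases}\eta(1-\eta)&\text{if }\eta\le1/2,\\ 1/4&\text{otherwise.}\end{cases}$$

**Theorem 2.1.** *For every fixed $\varepsilon>0$, there is a deterministic algorithm with running time $n^{O(1/\varepsilon)}$ and the following guarantee. Given a query that has a feasible community and satisfies $|Q|\le\log_2n$, it returns a feasible community of minimum degree at least*
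$$\mathrm{OPT}\big/\,n^{\rho(\log_nh)+\varepsilon}\ \ge\ \mathrm{OPT}\big/\,n^{1/4+\varepsilon}.$$

We fix $0<\varepsilon<1/10$ and assume that $n$ is large in terms of $\varepsilon$, since smaller graphs can be searched exhaustively. We write $f\lesssim g$ if $f\le C(\log n)^Cg$ for a constant $C$ depending only on $\varepsilon$. We write $f\approx g$ if $f\lesssim g\lesssim f$. The symbol $n$ always refers to $G$, even when we work in a subgraph.

## 3 A BASELINE APPROACH

We begin with two tools that trade degree for size. The first is the usual greedy algorithm for multicover.

**Lemma 3.1** (Thinning). *Let $X,Y\subseteq V$ be nonempty, and suppose every vertex of $X$ has at least $d$ neighbors in $Y$. For any integer $1\le r\le d$, we can compute in polynomial time a set $Y'\subseteq Y$ such that $|Y'|\le 5r|Y|\ln n/d$ and every vertex of $X$ has at least $r$ neighbors in $Y'$.*

*Proof.* If $r>d/2$, take $Y'=Y$. Otherwise start from $Y'=\emptyset$, and consider the deficit
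$$\Psi=\sum_{x\in X}\max\{0,\,r-|N(x)\cap Y'|\}<n^2.$$
At least $\Psi/r$ vertices contribute to $\Psi$, and each has at least $d/2$ neighbors in $Y\setminus Y'$. So adding a suitable vertex of $Y$ reduces $\Psi$ by at least $\Psi d/(2r|Y|)$. After $\lceil4r|Y|\ln n/d\rceil$ greedy additions, the deficit is zero. Since $|Y|\ge d$, the size bound follows. ∎

**Lemma 3.2** (Shrinking). *Let $X\supseteq Q$ be connected, with $d_{\min}(X)\ge D$ and $4|Q|\le h\le|X|$. Suppose $r=\lfloor Dh/(20|X|\ln n)\rfloor\ge1$. Then we can compute in polynomial time a connected set that contains $Q$, has exactly $h$ vertices, and has minimum degree at least $r$.*

*Proof.* Lemma 3.1 gives $Y\subseteq X$ with $|Y|\le h/4$ such that every vertex of $X$ has at least $r$ neighbors in $Y$.

We connect $Y$ by the standard argument for dominating sets [8]. While the current set is disconnected, add a shortest path in $X$ between two of its components. This path has at most two internal vertices. Otherwise its second internal vertex, which has a neighbor in $Y$, would yield a shorter path between two components.

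We end with a connected set of at most $3h/4$ vertices. Add $Q$, and then arbitrary vertices of $X$, until the size is $h$. Every vertex of the result has at least $r$ neighbors in $Y$, so the result is connected and has minimum degree at least $r$. ∎

A first solution is easy to find. Compute a minimum Steiner tree for $Q$, which takes $3^{|Q|}n^{O(1)}$ time [7]. Grow it inside its connected component until it has $h$ vertices or fills the component. We call the result the *trivial community*. It is feasible whenever a feasible community exists, and it has minimum degree at least $1$ whenever $\mathrm{OPT}\ge1$. Its ratio is therefore at most $h$.

Alternatively, guess $\mathrm{OPT}$, take the component of the $\mathrm{OPT}$-core that contains $Q$, and shrink it if it is too large. The better of the two solutions has ratio $O(\min\{h,n\log n/h\}+\log n)=O(\sqrt{n\log n})$.

**Limitations of the Baseline Approach.** The core may be $n/h$ times larger than the community we want, and shrinking loses this whole factor. We will instead construct a set that is only $n^{\varepsilon}$ times too large, up to logarithmic factors. D$k$S techniques find small dense sets, but they do not control whether the query can be attached to them. The next section supplies that control.

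## 4 A HUB-AND-TREE APPROACH

Section 4.1 introduces hubs and trees. Section 4.2 enumerates hubs, Section 4.3 attaches a given vertex to them, and Section 4.4 presents the overall algorithm. Throughout, $D\ge n^\varepsilon$ is an integer, the target minimum degree.

### 4.1 Hubs and Trees

**Definition 4.1** (Hub). A *hub* is a pair $(W,S)$ with $\emptyset\ne S\subseteq W$ such that every vertex of $W$ has at least $D$ neighbors in $S$. We call $S$ its *kernel*.

Only the kernel will be paid for, so $W$ may be very large. The componentwise union of hubs is a hub. Define $W^{(0)}=W$, and let $W^{(i+1)}$ be the set of vertices with at least $D$ neighbors in $W^{(i)}$. For a hub, these sets increase with $i$.

**Lemma 4.1** (Tree). *If $(W,S)$ is a hub and $q\in W^{(i)}$, then we can compute in polynomial time a connected set that contains $q$, has minimum degree at least $D$, and has at most $|S|+2D^i$ vertices.*

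*Proof.* Take the least such $i$, and let $Y_i=\{q\}$. For $t=i-1,\dots,0$, form $Y_t$ by choosing $D$ neighbors in $W^{(t)}$ for each vertex of $Y_{t+1}$. The set $S\cup Y_0\cup\dots\cup Y_i$ has minimum degree at least $D$, because $S\cup Y_0\subseteq W$. Its size is at most $|S|+1+D+\dots+D^i$. Return the component of $q$. ∎

Let $H$ be a set with $q\in H$ and $d_{\min}(H)\ge k$. For each $v\in H$, fix a set $N^k(v)$ of exactly $k$ neighbors in $H$. The *$k$-walk* starts at $X_0=q$ and chooses $X_{i+1}$ uniformly from $N^k(X_i)$. Let $\mu_i$ be the distribution of $X_i$.

**Lemma 4.2** (Walk). *If $\mu_i(W)>iD/k$, then $q\in W^{(i)}$.*

*Proof.* We show by induction that a walk of $i$ steps from any $v\in H\setminus W^{(i)}$ ends in $W$ with probability at most $iD/k$. This is clear for $i=0$. If $v\notin W^{(i+1)}$, then the first step enters $W^{(i)}$ with probability less than $D/k$. If it does not enter $W^{(i)}$, the induction hypothesis applies. ∎

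### 4.2 Hub Enumeration Techniques

*4.2.1 Regular Arc Sets.* An *arc* is an ordered pair $(u,v)$ with $uv\in E$. Its *tail* is $u$ and its *head* is $v$. For an arc set $P$, let $\mathrm{tl}(P)$ and $\mathrm{hd}(P)$ be its sets of tails and heads, which may overlap. Let $d^+(P)$ and $d^-(P)$ be its maximum out-degree and in-degree, and let $P^{-1}$ be its reversal.

Put $J=\lfloor\log_2n\rfloor+1$ and $\Lambda=8J^2$. A nonempty arc set $P$ is *regular* if every tail has out-degree at least $d^+(P)/\Lambda$ and every head has in-degree at least $d^-(P)/\Lambda$. In that case,
$$|P|\approx d^+(P)\,|\mathrm{tl}(P)|\approx d^-(P)\,|\mathrm{hd}(P)|.\tag{1}$$

**Lemma 4.3.** *Every arc set can be partitioned in polynomial time into $O(\log^3n)$ regular arc sets.*

*Proof.* Let $P\neq\emptyset$. For some powers of two $s$ and $t$, at least $|P|/J^2$ arcs have a tail of out-degree in $[s,2s)$ and a head of in-degree in $[t,2t)$. These arcs have at most $|P|/s$ tails and at most $|P|/t$ heads.

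Among these arcs, repeatedly delete those leaving a tail of current out-degree below $s/(4J^2)$, and those entering a head of current in-degree below $t/(4J^2)$. At most $|P|/(2J^2)$ arcs are deleted. The remaining arcs form a regular set of size at least $|P|/(2J^2)$. Remove this set from $P$ and repeat. ∎

We fix one such deterministic procedure and call the sets it produces the *parts* of $P$. In particular, every nonempty arc set $F$ has a regular subset of size $\gtrsim|F|$.

**Lemma 4.4.** *If $P$ is regular and $d^+(P),d^-(P)\ge\Lambda D$, then we can compute in polynomial time a hub $(W,S)$ with $W=\mathrm{tl}(P)\cup\mathrm{hd}(P)$ and*
$$|S|\ \lesssim\ \frac{D\,|\mathrm{hd}(P)|}{d^+(P)}\ \approx\ \frac{D\,|\mathrm{tl}(P)|}{d^-(P)}.$$

*Proof.* Apply Lemma 3.1 with $r=D$ twice, once to thin the heads and once to thin the tails. Let $S$ be the union of the two results. The two displayed quantities are comparable by (1). ∎

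*4.2.2 The Enumeration.* Algorithm 1 maintains a vertex set $A$. A backbone step moves to neighbors of $A$. A hair step restricts $A$ to neighbors of one guessed vertex.

```
Algorithm 1: Hubs(G', D)
1  L ← empty list;
2  for each part E0 of the set of all arcs of G' do
3      add E0 to L;
4      for each vertex v of G' do Grow({v}, E0, 0);
5  return the hubs given by Lemma 4.4 for the members of L to which it applies;

   Procedure Grow(A, B, i)
6  if i > 3/ε then return;
7  for each part P of {(u,v) ∈ B : u ∈ A} do
8      add P to L;
9      Grow(hd(P), reversal of B, i+1);                     /* backbone */
10     for each v ∈ hd(P) do Grow({u : (u,v) ∈ P}, B, i+1); /* hair */
```

**Time Complexity.** The recursion has depth $O(1/\varepsilon)$ and branching $O(n\log^3n)$. So Algorithm 1 runs in $n^{O(1/\varepsilon)}$ time.

*4.2.3 Parameters.* The analysis involves a size bound $m>D$. Write $D=n^\delta$ and $m=n^\eta$, and define
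$$\begin{gathered}a=\rho(\eta),\qquad k=\lceil Dn^{a+\varepsilon}\rceil,\qquad\theta=\eta-\delta,\qquad\lambda=1-a/\theta,\\ T=\max\{1,\lfloor\theta/\delta\rfloor\},\qquad\gamma=(\theta-a)/T.\end{gathered}\tag{2}$$

Here $k$ is the minimum degree of the hidden community. When $\theta\ge\delta$, the number $T+1$ is the greatest depth of a $D$-ary tree with at most $m$ leaves. The factor $n^\gamma$ will bound the imbalance between two consecutive layers of the hidden community.

We call $m$ *admissible* if $k\le m\le n^{3/4}$. In that case $\theta\ge a+\varepsilon$, $0<\lambda<1$, and $T\le1/\varepsilon$.

**Lemma 4.5.** *For admissible $m$, the following hold.*

1. $\gamma/2+\lambda(1-\eta)\le a$.
2. *If $\theta>2a$, then $\theta\ge\delta$ and $1+\gamma-\eta\le2a$.*
3. $\gamma\le a$.

*Proof.* We have $\theta/T\le2\delta$, so $\gamma=\lambda\theta/T\le2\delta\lambda$.

For part 1, the left side is at most $\lambda(1-\theta)$. Moreover, $a-\lambda(1-\theta)=a/\theta-(1-\theta)\ge0$, because $a=\rho(\eta)\ge\theta(1-\theta)$.

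For part 2, note that $\eta\le1/2$ would give $2a\ge\eta\ge\theta$. So $\eta>1/2$, and hence $a=1/4$, $\theta>1/2$ and $\delta<1/4$. Then
$$\gamma\le2\delta\lambda=\delta+\frac\delta\theta\Big(\theta-\frac12\Big)\le\eta-\frac12.$$

For part 3, if $\theta\le2a$, then $\gamma\le\theta-a\le a$. Otherwise $\gamma\le\eta-1/2\le1/4=a$, by the last display. ∎

*4.2.4 What the Enumeration Finds.* The next lemma finds a hub with a small kernel. Its properties (ii)–(iv) are what will let us attach the query.

**Lemma 4.6** (Hub). *Let $m$ be admissible, and let $G'$ be an induced subgraph of $G$. Let $L,R\subseteq V$ be nonempty, with $|L|,|R|\le m$ and $|R|\le n^\gamma|L|$. Suppose $G'$ has a set $F\subseteq L\times R$ of $\gtrsim k|L|$ arcs. Then $\mathrm{Hubs}(G',D)$ contains a hub $(W,S)$ such that*

- (i) $|S|\lesssim m$;
- (ii) $|S|\lesssim n^{\gamma-a-\varepsilon}|W|$;
- (iii) $|W\cap L|\ge D$;
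- (iv) $|W\cap L|\gtrsim(k/m)|L|$ *or* $|W\cap R|\gtrsim(k/m)|R|$.

*Proof.* Some part $E_0$ at Line 2 contains $\gtrsim|F|$ arcs of $F$. Replace $F$ by a regular subset of $F\cap E_0$ of size $\gtrsim|F|$. Now every tail of $F$ has out-degree $\gtrsim k$, and every head has in-degree $\gtrsim k|L|/|R|$.

To treat both directions together, set
$$(F_+,E_+,U_+,k_+)=(F,E_0,R,k),\qquad(F_-,E_-,U_-,k_-)=(F^{-1},E_0^{-1},L,kn^{-\gamma}).$$
For each $\sigma\in\{+,-\}$, the heads of $F_\sigma$ lie in $U_\sigma$, and every tail of $F_\sigma$ has out-degree
$$\gtrsim K_\sigma:=\max\{k_\sigma,\ (k/m)|U_\sigma|\}.\tag{3}$$
By Lemma 4.5(3), we have $k_\sigma\ge Dn^\varepsilon$.

**A stopping condition.** Suppose $P$ is on the list built by Algorithm 1, and $P^*\subseteq P\cap F_\sigma$ satisfies
$$d^+(P^*)\gtrsim K_\sigma,\qquad d^-(P^*)\ge Dn^{\varepsilon/2},\qquad|\mathrm{tl}(P)|/d^-(P)\lesssim m/D.\tag{4}$$
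Then Lemma 4.4 applies to $P$, and we claim that its hub is as required.

The third condition of (4) gives (i). For (ii), we have
$$|S|\lesssim D|W|/d^+(P)\lesssim D|W|/k_-\le n^{\gamma-a-\varepsilon}|W|.$$
The set $P^*$ has at least $D$ tails and at least $D$ heads, and one of these two sets lies in $L$. This gives (iii). Finally, $|W\cap U_\sigma|\ge d^+(P^*)$, which gives (iv). It therefore suffices to establish (4).

Let $\Delta=Dn/m$. If $d^+(E_0)\ge\Delta$ or $d^-(E_0)\ge\Delta$, then (4) holds for $P=E_0$, $P^*=F$ and $\sigma=+$, by (1) and (3). So assume that both degrees are below $\Delta$.

**Following one branch.** We follow a sequence of calls $\mathrm{Grow}(A,E_\sigma,\cdot)$. For the analysis, we maintain a nonempty set $A^*\subseteq A\cap\mathrm{tl}(F_\sigma)$. Initially $\sigma=+$ and $A=A^*=\{v\}$, where $v$ is a tail of $F$. Define the potential
$$\Phi=\log_n|A^*|-\lambda\log_n|A|+\frac\gamma2\,\mathbf 1[\sigma=+].$$

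By (3), there are $\gtrsim K_\sigma|A^*|$ arcs of $F_\sigma$ with tails in $A^*$. Some part $P$ at Line 7 contains $\gtrsim K_\sigma|A^*|$ of them. Let $P^*\subseteq P$ be a set of that many such arcs, and put $b=d^-(P^*)$ and $t=d^-(P)\ge b$. Then
$$d^+(P^*)\ge\frac{|P^*|}{|A^*|}\gtrsim K_\sigma,\qquad b\ge\frac{|P^*|}{|U_\sigma|}\gtrsim\frac km\,|A^*|.\tag{5}$$

*Case 1: $b<Dn^{\varepsilon/2}$.* Take the backbone step. Replace $(A,A^*,\sigma)$ by $(\mathrm{hd}(P),\mathrm{hd}(P^*),-\sigma)$, which preserves the invariant. We have
$$|\mathrm{hd}(P)|\lesssim|P|/t\le\Delta|A|/b,\qquad|\mathrm{hd}(P^*)|\ge|P^*|/b\gtrsim k_\sigma|A^*|/b.$$
For either value of $\sigma$, the sum of $\log_nk_\sigma$ and the change in the last term of $\Phi$ is at least $\delta+a+\varepsilon-\gamma/2$. Also, $\log_n\Delta=\delta+1-\eta$. So $\Phi$ increases by at least
$$\begin{aligned}&\delta+a+\varepsilon-\gamma/2-\lambda(\delta+1-\eta)-(1-\lambda)\log_nb-o(1)\\&\qquad\ge\ a-\gamma/2-\lambda(1-\eta)+\varepsilon/2-o(1)\ \ge\ \varepsilon/2-o(1),\end{aligned}$$
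where the last step is Lemma 4.5(1).

*Case 2: $b\ge Dn^{\varepsilon/2}$ and $t\le(D/m)|A|$.* Take the hair step at a vertex $v$ of in-degree $b$ in $P^*$. Replace $A$ and $A^*$ by the sets of in-neighbors of $v$ in $P$ and in $P^*$, respectively.

The new $A$ has size at most $n^{-\theta}|A|$. By (5), the new $A^*$ has size $b\gtrsim n^{a+\varepsilon-\theta}|A^*|$. So $\Phi$ increases by at least
$$a+\varepsilon-\theta+\lambda\theta-o(1)=\varepsilon-o(1).$$

*Case 3: $b\ge Dn^{\varepsilon/2}$ and $t>(D/m)|A|$.* Since $\mathrm{tl}(P)\subseteq A$, condition (4) holds.

Each step uses only (3), so the hidden constants do not depend on the number of steps taken. Hence Cases 1 and 2 increase $\Phi$ by more than $\varepsilon/3$. The potential starts at $\gamma/2$ and never exceeds $1+\gamma/2$. So Case 3 occurs after fewer than $3/\varepsilon$ steps, which is within the depth that Algorithm 1 explores. ∎

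### 4.3 Attaching Techniques

Algorithm 2 builds a collection of hubs and attaches every vertex to them as cheaply as it can. It does not use the query. Lines 3–7 pack disjoint hubs whose kernels are small relative to the sets they serve. The real thresholds in these lines need only be evaluated within a constant factor, which changes only the constants below.

```
Algorithm 2: Attach(G, D)
1  C ← Hubs(G, D);
2  for each c ≥ D with a nonempty c-core W do
       add (W, S) to C, where S is given by Lemma 3.1 with X = Y = W, d = c, r = D;
3  for m ← D+1, ..., n do
4      compute a and γ by (2);  Z ← ∅;  M ← empty list;
5      while Hubs(G − Z, D) contains (W, S) with |S| ≤ n^ε·m and |S| ≤ n^(γ−a)·|W| do
           append (W, S) to M;  Z ← Z ∪ W;
6      cut M into consecutive groups, closing a group as soon as
           its kernels have total size at least n^ε·m;
7      add the union of each group to C;
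8  for each vertex v do
       S_v ← the smallest set that Lemma 4.1 builds for v from a hub in C, if any;
```

Let $\tau=\lfloor1/\varepsilon\rfloor+1$. For $q\in H$, let $B_H(q)$ be the set of vertices within distance $\tau$ of $q$ in $G[H]$. The guarantee below depends only on this ball, which will matter when we connect several query vertices.

**Lemma 4.7** (Attachment). *Let $q\in H\subseteq V$ and $m=|B_H(q)|$. If $d_{\min}(H)\ge Dn^{\rho(\log_nm)+\varepsilon}$, then $S_q$ is defined and $|S_q|\le4n^\varepsilon m$.*

*Proof.* Use the parameters (2). We have $k\le d_{\min}(H)<m$.

If $m>n^{3/4}$, then $a=1/4$. The $k$-core contains $q$, and its kernel at Line 2 has size at most $5Dn\ln n/k\le n^{3/4}$. So we are done by Lemma 4.1. From now on, $m$ is admissible.

**Choosing two layers.** Consider the $k$-walk $X_0,\dots,X_{T+1}$ from $q$ in $H$. It stays in $B_H(q)$, since $T+1\le\tau$.

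The positive values of $\mu_i$ lie in $[k^{-i},1]$. So the support of $\mu_i$ splits into $O(\log n)$ classes, on each of which $\mu_i$ varies by a factor of at most $2$. Since $T\le1/\varepsilon$, we can choose one class $V_i$ for each $1\le i\le T+1$ such that
$$p:=\Pr[X_i\in V_i\text{ for all }i]\gtrsim1.$$
Here $V_1=N^k(q)$, because $\mu_1$ is uniform. As $p\le\mu_i(V_i)\le1$, we have
$$\frac p{2|V_i|}\le\mu_i(v)\le\frac2{|V_i|}\qquad\text{for all }v\in V_i.\tag{6}$$

Moreover, $|V_{T+1}|/|V_1|\le m/k\le n^{\theta-a}=n^{\gamma T}$. So some $1\le j\le T$ satisfies $|V_{j+1}|\le n^\gamma|V_j|$. Put $L=V_j$ and $R=V_{j+1}$.

**Claim.** *If $\mu_j(Z)+\mu_{j+1}(Z)\le p/2$, then Lemma 4.6 applies to $G-Z$, $L$ and $R$.*

Indeed, with probability at least $p/2$, the arc $(X_j,X_{j+1})$ lies in $(L\setminus Z)\times(R\setminus Z)$. By (6), each such arc has probability at most $2/(k|L|)$. So there are at least $pk|L|/4$ such arcs, which proves the claim.

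**Case A: $\theta\le2a$.** Apply the claim with $Z=\emptyset$. Line 1 then finds a hub $(W,S)$ satisfying (i)–(iv). In particular, $|S|\le n^\varepsilon m$.

If $\theta<\delta$, then $T=j=1$, so $L$ consists of neighbors of $q$. By (iii), $q\in W^{(1)}$. Lemma 4.1 gives a set of size at most $n^\varepsilon m+2D\le4n^\varepsilon m$.

If $\theta\ge\delta$, then $D^{T+1}\le m$. By (iv) and (6), some $i\in\{j,j+1\}$ satisfies
$$\mu_i(W)\gtrsim k/m\ge n^{a+\varepsilon-\theta}\ge n^{\varepsilon-a}.$$
This exceeds $iD/k$, which is at most $(T+1)n^{-a-\varepsilon}$. By Lemma 4.2, $q\in W^{(i)}$. Lemma 4.1 gives a set of size at most $n^\varepsilon m+2m$.

**Case B: $\theta>2a$.** Consider iteration $m$ of Line 3, and let $Z$ be the final set at Line 5. We must have
$$\mu_j(Z)+\mu_{j+1}(Z)>p/2.$$
Otherwise the claim, together with (i) and (ii), would supply one more hub for Line 5.

The sets $W$ on the list are disjoint, so their kernels have total size at most $n^{1+\gamma-a}$. By Lemma 4.5(2), the number of groups is at most
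$$1+n^{1+\gamma-a-\eta-\varepsilon}\le2n^a.$$

The groups together cover $Z$. So the union $(W,S)$ of some group satisfies $\mu_i(W)\ge p/(8n^a)$ for some $i\in\{j,j+1\}$. This again exceeds $iD/k$, and Lemma 4.2 gives $q\in W^{(i)}$.

By Lines 5 and 6, $|S|\le2n^\varepsilon m$. By Lemma 4.5(2), $\theta\ge\delta$, so $D^i\le D^{T+1}\le m$. Lemma 4.1 gives a set of size at most $4n^\varepsilon m$. ∎

### 4.4 The SC-Hub Algorithm

Algorithm 3 connects the query vertices, enforces the size lower bound, and then enforces the size upper bound. If a step cannot be carried out, it moves to the next value of $D$.

```
Algorithm 3: SC-Hub(G, Q, [ℓ, h])
1  record the trivial community;  fix q ∈ Q;
2  for D ← ⌈n^ε⌉, ..., n do
3      run Attach(G, D);  U ← {v : S_v is defined and |S_v| ≤ 4·n^ε·h};
4      for each q' ∈ Q, find a q–q' path in G[U] minimizing the sum of |S_v|
           over its vertices;
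5      X ← the union of S_v over all vertices v of these paths;
6      while |X| < ℓ do choose v ∈ U \ X with a neighbor in X;  X ← X ∪ S_v;
7      if |X| > h then shrink X by Lemma 3.2;
8      record X;
9  return the recorded community of largest minimum degree;
```

*Proof of Theorem 2.1.* Let $a_0=\rho(\log_nh)$. We prove the ratio $n^{a_0+4\varepsilon}$. The theorem follows by running the algorithm with $\varepsilon/4$.

Each $S_v$ is connected, contains $v$, and has minimum degree at least $D$. So after Line 6, the set $X$ is connected, contains $Q$, has at least $\ell$ vertices, and has minimum degree at least $D$. Hence every recorded community is feasible.

Let $H$ be an optimal community, and let $D=\lfloor\mathrm{OPT}/n^{a_0+\varepsilon}\rfloor$. If $D<n^{2\varepsilon}$, then $\mathrm{OPT}\le n^{a_0+4\varepsilon}$, and the trivial community suffices. Otherwise consider the iteration with this value of $D$.

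For $v\in H$, we have $|B_H(v)|\le h$. Since $\rho$ is nondecreasing, Lemma 4.7 gives $|S_v|\le4n^\varepsilon|B_H(v)|$. In particular, $H\subseteq U$.

Take a $q$–$q'$ path in $G[H]$ with the fewest edges. Each vertex of $H$ lies in $B_H(v)$ for at most $2\tau+1$ vertices $v$ of this path. So each path found at Line 4 has weight at most $4(2\tau+1)n^\varepsilon h$. As $|Q|\le\log_2n$, we have $|X|\lesssim n^\varepsilon h$ after Line 5.

Line 6 cannot get stuck. The set $H\subseteq U$ is connected, meets $X$, and has at least $\ell$ vertices. So while $|X|<\ell$, some vertex of $H\setminus X$ has a neighbor in $X$. If the loop runs at all, it ends with $|X|<\ell+4n^\varepsilon h$. Thus $|X|\lesssim n^\varepsilon h$ still holds.

If $|X|\le h$, we record a community of minimum degree at least $D$. Otherwise Lemma 3.2 applies, because $h>D\ge n^{2\varepsilon}\ge4|Q|$ and $Dh/(20|X|\ln n)\gtrsim Dn^{-\varepsilon}\ge n^\varepsilon$. In both cases the recorded minimum degree is $\gtrsim\mathrm{OPT}/n^{a_0+2\varepsilon}$. For large $n$, this is at least $\mathrm{OPT}/n^{a_0+4\varepsilon}$.

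Finally, Algorithm 1 is called $O(n^3)$ times. All other work is polynomial in $n$ and in the number of hubs, so the total time is $n^{O(1/\varepsilon)}$. ∎

## 5 LIMITS OF APPROXIMATION

Both lower bounds hold already for $|Q|=1$ and $\ell=1$. The notation in this section is independent of Section 4.

### 5.1 Optimality of the Exponent

The following conjecture originates in [3]. It is stated in [5, Hypothesis 2.3] and [6, Conjecture 1.4].

**Dense versus Random Conjecture.** Let $0<\beta<\alpha<1$ be constants, and let $s\le\sqrt n$ satisfy $s^\beta\gg sn^{\alpha-1}$. No polynomial-time algorithm distinguishes, with high probability, the random graph $G(n,n^{\alpha-1})$ from an arbitrary $n$-vertex graph that has an $s$-vertex subgraph of average degree at least $s^\beta$.

The argument below is the standard one for D$k$S.

**Theorem 5.1.** *Assume the Dense versus Random conjecture, and fix $0<\eta\le1/2$ and $\varepsilon>0$. Then no polynomial-time algorithm approximates SCS with $h=\lfloor n^\eta\rfloor$ within $n^{\eta(1-\eta)-\varepsilon}$. In particular, none approximates SCS within $n^{1/4-\varepsilon}$.*

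*Proof.* Choose $0<\xi<\min\{\varepsilon,1/4\}$. Put $s=h$, $\alpha=1-\eta-\xi$, $\beta=\alpha-\xi$ and $c=\lceil2/\xi\rceil$.

In $G(n,n^{\alpha-1})$, the probability that some $t\le h$ vertices span at least $ct$ edges is at most
$$\sum_{t\ge1}n^t\,(ehn^{\alpha-1})^{ct}\le\sum_{t\ge1}(e^c/n)^t=o(1).$$
So with high probability, every query has optimum below $2c$.

In the dense case, peeling gives a connected subgraph with at most $h$ vertices and minimum degree at least $h^\beta/2$. Run the assumed algorithm with every vertex as the query. Some run returns minimum degree $\Omega(n^{\varepsilon-2\xi\eta})$, which tends to infinity. This distinguishes the two cases. ∎

### 5.2 One Query Vertex Encodes Label Cover

A *Label Cover* instance consists of a biregular bipartite multigraph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge $e$. A labeling satisfies an edge $e$ if $\pi_e$ sends its left label to its right label. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

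Let $d$ be the left degree. Taking disjoint copies preserves the value, so we assume $|A|,|B|\ge2d^2$. Let $N$ be the size of the instance, including its alphabets.

**Theorem 5.2.** *Given such an instance, we can construct in polynomial time an SCS instance with one query vertex and $\ell=1$, and an integer $k\ge N$, with the following properties.*

1. *If the value is $1$, then $\mathrm{OPT}\ge k$.*
2. *For every $\varphi\in[1/N,1]$, if $\mathrm{OPT}\ge\varphi k+1$, then the value is at least $\varphi^5/4096$.*

*Proof.* Choose a prime $p\in[8N^5,16N^5]$. Put $k=dp$ and $c=\lceil k/|A|\rceil\le2k/|A|$. Since $ck\le p^2$, we can choose distinct non-vertical lines $L_{ij}\subseteq\mathbb F_p^2$ for $(i,j)\in[c]\times[k]$. Number the edges at each $u\in A$ by $e\in[d]$.

Besides the query vertex $q$, the graph has three layers.

- For $u\in A$ and $i\in[c]$, a vertex $(u,i)$ is adjacent to $q$.
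- For $\sigma\in\Sigma_A$ and $j\in[k]$, a *child* $(u,i,\sigma,j)$ is adjacent to $(u,i)$.
- For $w\in B$ and $z\in\Sigma_B$, there is a clique $Z_{w,z}$ on a copy of $\mathbb F_p^2$.

For each edge $e=uw$ at $u$, join the child $(u,i,\sigma,j)$ to the $p$ points of the shifted line $L_{ij}+(0,e)$ in $Z_{w,\pi_e(\sigma)}$. Thus each child has exactly $k$ neighbors in the cliques. Let $h$ be $4|B|p^2$, or the number of vertices if that is smaller.

*Part 1.* Take $q$, the whole first layer, and the children and cliques that agree with a satisfying labeling. This set is connected and has minimum degree at least $k$. Its size is at most $1+2k+2k^2+|B|p^2\le4|B|p^2$, since $k^2\le|B|p^2/2$.

*Part 2.* Let $S$ be feasible with $d_{\min}(S)\ge\varphi k+1$. Call $(w,z)$ *listed* if $|S\cap Z_{w,z}|\ge\varphi p^2/4$. At most $16|B|/\varphi$ pairs are listed.

Call a non-vertical line in an unlisted clique *rich* if it contains at least $\varphi p/2$ points of $S$. The points of a random non-vertical line are pairwise independent. So the number of its points in $S$ has mean and variance at most $\varphi p/4$. By Chebyshev's inequality, each unlisted clique has at most $4p/\varphi$ rich lines.

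Call a child *bad* if one of its $d$ lines is rich. For fixed $u$, $\sigma$ and $e$, distinct pairs $(i,j)$ give distinct lines. So there are at most $4|A||\Sigma_A|k/\varphi$ bad children.

The set $S$ contains at least $\varphi k$ first-layer vertices, and each of them has at least $\varphi k$ children in $S$. At most $4N^2/\varphi^2\le\varphi k/2$ of these first-layer vertices have only bad children in $S$. Hence at least $\varphi k/(2c)\ge\varphi|A|/4$ vertices $u\in A$ have a child $(u,i,\sigma,j)\in S$ that is not bad. Give each such $u$ the label $\sigma$ of one such child.

This child has at least $\varphi k$ neighbors in $S$ within the cliques, and unlisted cliques supply at most $\varphi k/2$ of them. So at least $\varphi d/2$ edges at $u$ project to listed pairs. In total, at least a $\varphi^2/8$ fraction of all edges do.

At most a $\varphi^2/16$ fraction of the vertices $w\in B$ have more than $256/\varphi^3$ listed labels. By biregularity, these meet at most a $\varphi^2/16$ fraction of the edges. Give each other $w$ a random listed label, if it has one. The expected fraction of satisfied edges is at least $(\varphi^2/16)(\varphi^3/256)=\varphi^5/4096$. ∎

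We use two standard statements about biregular Label Cover. First, for every $\varepsilon>0$, value $1$ cannot be distinguished from value at most $2^{-\log^{1-\varepsilon}N}$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$ [2, 15]. Second, the Projection Games Conjecture [14] asserts that it is NP-hard to distinguish value $1$ from value at most $N^{-c}$, for some constant $c>0$. Since our graph has $N^{O(1)}$ vertices, Theorem 5.2 gives the following.

**Corollary 5.3.** *For every $\varepsilon>0$, SCS has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. Under the Projection Games Conjecture, it is NP-hard to approximate SCS within $n^{c'}$ for some constant $c'>0$.*

## 6 CONCLUSION

We showed that size-bounded community search with at most $\log_2n$ query vertices can be approximated within $n^{1/4+\varepsilon}$ in polynomial time, without relaxing connectivity or either size bound. Under the Dense versus Random conjecture, this exponent is optimal, as is the finer exponent $\eta(1-\eta)$ for $h=n^\eta\le\sqrt n$.

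Three questions remain open. The first is the best exponent for each individual $\eta>1/2$. The second concerns large query sets, for which feasibility already contains the Steiner tree problem [10], so that some slack in size is necessary. The third is whether hubs can be enumerated fast enough to provide initial solutions for exact algorithms such as SC-BRB.

## REFERENCES

[1] O. Amini, D. Peleg, S. Pérennes, I. Sau, and S. Saurabh. 2012. On the approximability of some degree-constrained subgraph problems. *Discrete Applied Mathematics* 160, 12, 1661–1679.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *J. ACM* 45, 3, 501–555.

[3] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. 2010. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*. arXiv:1001.2891.

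[4] X. Chen, X. Hu, and C. Wang. 2015. Finding connected dense $k$-subgraphs. arXiv:1501.07348.

[5] E. Chlamtáč, M. Dinitz, and R. Krauthgamer. 2012. Everywhere-sparse spanners via dense subgraphs. In *FOCS*. arXiv:1205.0144.

[6] E. Chlamtáč, M. Dinitz, and Y. Makarychev. 2017. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *SODA*. arXiv:1611.07866.

[7] S. E. Dreyfus and R. A. Wagner. 1971. The Steiner problem in graphs. *Networks* 1, 3, 195–207.

[8] P. Duchet and H. Meyniel. 1982. On Hadwiger's number and the stability number. *Annals of Discrete Mathematics* 13, 71–74.

[9] Y. Fang, X. Huang, L. Qin, Y. Zhang, W. Zhang, R. Cheng, and X. Lin. 2020. A survey of community search over big graphs. *The VLDB Journal* 29, 1, 353–392.

[10] M. R. Garey and D. S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman.

[11] C. Li, F. Zhang, Y. Zhang, L. Qin, W. Zhang, and X. Lin. 2019. Efficient progressive minimum $k$-core search. *PVLDB* 13, 3, 362–375.

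[12] Y.-L. Ma, Y. Yuan, F.-D. Zhu, G.-R. Wang, J. Xiao, and J.-Z. Wang. 2019. Who should be invited to my party: a size-constrained $k$-core problem in social networks. *Journal of Computer Science and Technology* 34, 1, 170–184.

[13] P. Manurangsi. 2017. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*.

[14] D. Moshkovitz. 2015. The Projection Games Conjecture and the NP-hardness of $\ln n$-approximating Set-Cover. *Theory of Computing* 11, 221–235.

[15] R. Raz. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27, 3, 763–803.

[16] M. Sozio and A. Gionis. 2010. The community-search problem and how to plan a successful cocktail party. In *KDD*. 939–948.

[17] K. Yao and L. Chang. 2021. Efficient size-bounded community search over large networks. *PVLDB* 14, 8, 1441–1453.
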